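# The Iteration Exponent of an Action Dependency Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An action dependency graph (ADG) specifies which teammates' actions each agent in a cooperative team observes before acting. ADGs have mainly been compared by the size of their policy tables and the quality of their local optima. We ask how the graph affects the time needed to reach a local optimum. We first prove that action-dependent policy iteration terminates on every ADG and in every finite Markov game. We then define a graph parameter $\kappa$ and show that, for each ADG, the worst-case number of sweeps at tolerance $\eta$ in one-step games is $\Theta(\eta^{-\kappa})$. Auto-regressive policies have $\kappa=0$ and independent policies have $\kappa=1$, but a graph of in-degree $k$ can have $\kappa=k+1$. This is the largest possible value, and no algorithm that queries the reward can improve on it, even with polynomially many queries in parallel.

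## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents that improve independent policies one at a time can stop at a poor Nash equilibrium. Letting every agent observe all earlier actions removes these traps, at the cost of exponentially large tables. Ding, Tang and Jing [1] study the intermediate case, in which observations follow a directed acyclic graph $G_d$. They define $G_d$-local optimality and give a policy iteration algorithm for it. When $G_d$ is matched to a coordination graph (CG) of the value function, their algorithm reaches a global optimum in finitely many steps.

Often no exact CG is known, so the ADG must be chosen without this guarantee. The standard convergence argument, that the return cannot increase forever, is then insufficient. The algorithm also updates responses to actions that are not currently played. These updates leave the return unchanged, have different objectives, and can make one another obsolete. Whether they settle at all is left open in [1].

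We ask a finer question: **which feature of an ADG determines how long policy iteration takes on it?** One might expect a sparse graph to fall between the empty and the fully dense graph. In fact it can need far more sweeps than either. What matters is how deeply groups of agents that cannot see one another are nested.

We make three contributions.

(i) We prove finite termination on every ADG. For in-degree $k$ and tolerance $\eta$, the number of sweeps is $O(\eta^{-(k+1)})$, independently of the number of actions (Theorem 4.1).

(ii) We determine the exact exponent $\kappa(G_d)$ of every ADG in one-step games. The lower bound holds in polymatrix games, and it delays the return itself, not only the unused table entries (Theorem 5.3).

(iii) We show that the worst-case exponent $k+1$ belongs to the solution concept: it applies to every algorithm with query access to the reward (Theorem 6.1).

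## 2 Related Work

**Action-dependent policy.** Bertsekas [3] treats agent-by-agent policy iteration and its fully sequential counterpart. The convergence theorem of [1] requires a graph condition and gives no rate. A conference version has since appeared [2]. We know it only through its abstract, so our comparisons refer to the preprint. Chen and Zhang [4] analyze policy gradient for Bayesian network policies, assuming that the individual policies converge. Chen et al. [5] obtain near-optimality for subteams under a decomposability condition. Liu, Jing and Wang [6] show that gradient flows with ADGs need not converge in linear quadratic control, and restore convergence by regularization.

**Local search in teams.** For independent policies, a bound of $O(1/\eta)$ follows from the usual potential argument [7]. Single policy updating in influence diagrams [8] likewise improves one expected utility. Equilibrium refinements in potential games take unplayed actions into account, and Anagnostides et al. [9] prove PLS-completeness and exponential separations for their dynamics. These results do not relate a rate to an observation graph. Our blindness relation is an analogue of the relevance graph of Koller and Milch [10], and Lemma B.3(b) is their idea of solving strong components in order. The role of $\kappa$ resembles that of alternation depth in evaluating nested fixed points [11].

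**Lower bound techniques.** Graded penalties and alternating copies of a solution are standard in local search reductions [12]. Hidden paths with verifiable positions are standard in hardness results for total search [13, 14]. We use these devices. Our addition is a nesting that fits a computation of length $h^{\kappa}$ into a reward range of $O(h)$.

## 3 Preliminary

We consider a finite cooperative Markov game $\langle\mathcal N,\mathcal S,\mathcal A,P,r,\gamma\rangle$, with agents $\mathcal N=\{1,\dots,n\}$, joint actions $\mathcal A=\prod_i\mathcal A_i$, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. The value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$.

A *one-step game* has one state and $\gamma=0$. In that case $Q^\pi=r$, and we omit the state. The game is *polymatrix* if $r$ is a sum of terms that each involve at most two agents.

### 3.1 Action Dependency Graph

An ADG is a directed acyclic graph $G_d$ on $\mathcal N$, numbered in topological order. Agent $i$ *observes* its set of parents $N_d(i)$. Its deterministic policy is a table with one *entry* $\pi_i(s,y)\in\mathcal A_i$ for each state $s$ and each *context* $y\in\prod_{j\in N_d(i)}\mathcal A_j$.

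Given actions $z$ for some of the agents, let $\pi[s;z]$ be the joint action obtained when those agents are forced to play $z$ and all others follow their tables. Forcing nobody gives the *on-path action* $\pi[s]$. We write $\pi[s;y,b]$ when the parents of $i$ are forced to $y$ and $i$ is forced to $b$.

**Definition 3.1.** Let $\eta\ge0$. A deterministic policy $\pi$ is *$\eta$-locally optimal* if, for all $i,s,y$ and $b\in\mathcal A_i$,
$$Q^\pi(s,\pi[s;y,b])\le Q^\pi(s,\pi[s;y])+\eta .$$

The case $\eta=0$ is the $G_d$-local optimality of [1].

### 3.2 Action-Dependent Policy Iteration

**Algorithm 1.** Starting from any deterministic policy, repeat the following *sweep* until a sweep changes no entry.

1. Compute $Q=Q^\pi$.
2. For $i=1,\dots,n$, update agent $i$. For every $(s,y)$ with
$$\max_b Q(s,\pi[s;y,b])>Q(s,\pi[s;y])+\eta,$$
replace $\pi_i(s,y)$ by a maximizing $b$.

For $\eta=0$ this is the algorithm of [1], with the rule suggested there of keeping an entry that is already a maximizer. If the algorithm stops, its output is $\eta$-locally optimal.

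## 4 Convergence Guarantee for Every ADG

**Theorem 4.1** (Convergence, proof in Appendix B). *For every ADG, Markov game, initial policy and $\eta\ge0$, Algorithm 1 stops after finitely many sweeps. If $\eta>0$ and $W=\lfloor 1/((1-\gamma)\eta)\rfloor$, the number of sweeps is at most*
$$(|\mathcal S|W+1)\sum_{i=1}^n (W+2)^{|N_d(i)|}.$$

This answers the convergence question of [1], without a CG or a uniqueness assumption on maximizers.

The proof considers the first agent $p$ that departs from the on-path action. Agents that do not observe $p$ respond with entries that they would also use if $p$ had not departed. Once those entries have settled, the observers of $p$ face a smaller cooperative game, to which induction applies.

## 5 The Exponent of an ADG

### 5.1 Knots and Nests

**Definition 5.1** (Knot). Agent $i$ is *blind to* agent $j\ne i$ if $j\notin N_d(i)$. A set $C$ of at least two agents is a *knot* if the blindness relation, viewed as a digraph on $C$, is strongly connected.

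Equivalently, $C$ cannot be split into two nonempty parts so that every agent in the second observes every agent in the first. Any two non-adjacent agents form a knot.

**Definition 5.2** (Nest). A *nest of depth $m$* is a sequence of knots $C_1\supseteq\dots\supseteq C_m$, with *pivots* $p_1,\dots,p_{m-1}\in\mathcal N$, such that for each $\ell<m$:

- $p_\ell$ is reachable from $C_\ell$ by a directed path in $G_d$, possibly of length zero;
- every member of $C_{\ell+1}$ observes $p_\ell$.

The *exponent* $\kappa(G_d)$ is the largest depth of a nest, or $0$ if there is no knot.

The pivots are strictly increasing, and each member of $C_m$ observes all of them. Hence $\kappa\le k+1$ when the in-degree is at most $k$.

| ADG | $\kappa$ |
|---|---|
| Fully dense | $0$ |
| Empty, $n\ge2$ | $1$ |
| Each agent observes the previous $k$ agents, $n\ge k+2$ | $1$ |
| Three-leaf star, directed away from its center | $1$ |
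| The same star, directed away from a leaf | $2$ |
| Pairs $\{u_\ell,p_\ell\}$, $1\le\ell\le k+1$, each observing exactly $p_1,\dots,p_{\ell-1}$ | $k+1$ |

In the third row, the observers of any agent are pairwise adjacent, so they contain no knot. The sparse ADG used for StarCraft II in [1] is of this type. In the last row, take $C_\ell$ to be the union of the pairs from $\ell$ onward. It is a knot because $u_\ell$ is adjacent to none of its other members.

### 5.2 Rate Guarantee

The graph $1\to2\to\{3,4\}$ illustrates the mechanism informally. Agent 2 chooses among $h$ tasks. Agents 3 and 4 need $h$ alternating improvements to master a task. They make these improvements before the task is selected, so the return does not record them. Since they are blind to agent 1, a change in its action can unlock the next task. About $h^2$ sweeps then fit into a reward range of $O(h)$.

**Theorem 5.3** (Exact exponent, proofs in Appendices B and C). *Fix an ADG and let $\kappa=\kappa(G_d)$. There are constants $c_1,c_2>0$, depending only on the graph, such that the following hold for all sufficiently small $\eta>0$.*

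*(i) In every one-step game and from every initial policy, Algorithm 1 stops within $c_2\eta^{-\kappa}$ sweeps.*

*(ii) If $\kappa\ge1$, there are a polymatrix game and an initial policy on which all maximizers are unique and Algorithm 1 ends at a global optimum, but the return stays at least $c_1$ below the optimum for the first $c_1\eta^{-\kappa}$ sweeps.*

*(iii) In Markov games with fixed $\gamma$ and $|\mathcal S|$, the number of sweeps is $O(\eta^{-\kappa-1})$. If $\mathcal N$ is a knot, it is $O(\eta^{-\kappa})$.*

Part (ii) applies at every discount, since with a single state $Q^\pi$ differs from $r$ by a constant. Its action sets have size polynomial in $1/\eta$. Some growth is necessary, since fixed action sets admit only boundedly many policies.

**Remark 5.4.** The exponent can be computed in time $\mathrm{poly}(n)\sum_i2^{|N_d(i)|}$. Enumerate an agent $i$ of the last knot and a subset of its parents as the pivots. Take $C_1$ to be the strong component of $i$ under blindness, and $C_{\ell+1}$ to be its strong component among the members of $C_\ell$ that observe $p_\ell$. Then check Definition 5.2. Enlarging the knots of a nest in this way preserves the definition.

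## 6 A Lower Bound for All Algorithms

A *query algorithm* works in rounds. In each round it chooses a batch of joint actions and receives their exact rewards. It may be randomized and may use unlimited computation.

**Theorem 6.1** (Round complexity, proof in Appendix D). *Fix integers $k\ge0$ and $\lambda\ge2$. There is an ADG of in-degree $k$ with the following property. For every sufficiently small $\eta>0$ and every integer $q\ge\eta^{-(k+1)}$, there is a distribution over one-step games with at most $q$ actions per agent such that:*

*(i) any algorithm that makes at most $q^\lambda$ queries per round, and outputs an $\eta$-locally optimal policy with probability at least $1/2$, needs $\Omega(\eta^{-(k+1)})$ rounds;*

*(ii) Algorithm 1 succeeds in $O(\eta^{-(k+1)})$ such rounds.*

*The implied constants depend only on $k$ and $\lambda$.*

In the worst case, therefore, each additional observed action costs a factor of $1/\eta$. A different initialization or update order cannot remove it.

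## 7 Conclusion

Action-dependent policy iteration terminates on every ADG, and its worst-case rate in one-step games is set by the depth of nested knots. This gives a design criterion that needs no CG: graphs with the same in-degree $k$ can have exponents as far apart as $1$ and $k+1$.

Our results concern deterministic tabular policies with exact evaluation, and the constants in Theorem 5.3 are not optimized. For discounted games in which $\mathcal N$ is not a knot, we locate the exponent only between $\kappa$ and $\kappa+1$.

## A Notations in Appendix

Fix $\eta\ge0$ and an integer $W\ge0$.

- $D$ is an induced subgraph of $G_d$, and $D_{>p}$ is its restriction to the agents after $p$.
- $\mathrm{Ch}(p)$ is the set of agents that observe $p$.
- An entry *agrees with* a partial joint action $z$ if its context equals $z$ wherever both are defined.
- A real payoff $Q$ is *$W$-bounded* if there are no joint actions $a^0,\dots,a^{W+1}$ with $Q(a^{j+1})>Q(a^j)+\eta$ for all $j$. Fixing some agents' actions preserves this property.
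- For $C\subseteq D$, a *run on $(D,C)$* is a finite sequence of sweeps in which only the agents of $C$ are updated. The game is any one-step game on $D$ with a $W$-bounded payoff, and the initial tables are arbitrary.
- $T(D,C)$ is the least $t\ge0$ such that no run on $(D,C)$ changes an entry after its first $t$ sweeps, or $\infty$ if there is no such $t$. Thus $T(D,\emptyset)=0$.
- $U(D,C):=1+\sum_{p\in D}T(D_{>p},C\cap\mathrm{Ch}(p))$.

## B Proof of Convergence

We begin with three lemmas on one-step games.

**Lemma B.1.** *An update that changes the on-path action raises its payoff by more than $\eta$.*

*Proof.* Let $y$ be the on-path context of the updated agent. It does not depend on that agent's table. The on-path action changes only if the entry at $y$ changes, say to $b$. It then moves from $\pi[y]$ to $\pi[y,b]$, and the update rule gives the claim. ∎

**Lemma B.2.** *If the on-path action is constant throughout $U(D,C)$ consecutive sweeps of a run, the last of them changes no entry. Consequently,*
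$$T(D,C)\le(W+1)\,U(D,C)<\infty. \tag{1}$$

*Proof.* By induction on $|D|$, the numbers $T_p=T(D_{>p},C\cap\mathrm{Ch}(p))$ are finite. Number the agents of $D$ as $1,\dots,|D|$, and let $a$ be the on-path action during the given sweeps. We prove the following by downward induction on $p$.

$(H_p)$: Among the given sweeps, only the first $\sum_{j>p}T_j$ can change an entry that belongs to an agent after $p$ and agrees with $a_{\le p}$.

**Base case:** For $p=|D|$ there are no such entries.

**Induction step:** Assume $(H_p)$ and discard the first $\sum_{j>p}T_j$ sweeps. Fix $b\in\mathcal A_p$. The entries of agents after $p$ that agree with $(a_{<p},b)$ form a policy $\pi^b$ on $D_{>p}$.

An agent outside $C$ has a constant table. If an agent does not observe $p$, its entries in $\pi^b$ also agree with $a_{\le p}$, so they are constant by $(H_p)$.

Now consider an agent in $C\cap\mathrm{Ch}(p)$ evaluating an action for one of its entries in $\pi^b$. Each agent before $p$ plays as in $a$, because it is either forced to do so or uses its on-path entry. Agent $p$ is forced to play $b$. The unforced agents after $p$ therefore use entries of $\pi^b$.

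Hence $\pi^b$ evolves as a run on $(D_{>p},C\cap\mathrm{Ch}(p))$ with payoff $Q(a_{<p},b,\cdot)$. After $T_p$ more sweeps it is constant, simultaneously for all $b$. The only entry of agent $p$ that agrees with $a_{<p}$ is its on-path entry, which is constant. This proves $(H_{p-1})$.

The statement $(H_0)$ is the first claim. By Lemma B.1, the on-path action changes at most $W$ times in a run. Among $W+1$ consecutive blocks of $U(D,C)$ sweeps, one therefore ends with a sweep that changes nothing. No later sweep changes anything either, which proves (1). ∎

**Lemma B.3.**

*(a) If $|C|=1$, then $T(D,C)\le1$.*

*(b) If $C=C'\sqcup C''$ and every agent of $C''$ observes all of $C'$, then*
$$T(D,C)\le T(D,C'')+T(D,C').$$

*(c) If $p\in D\setminus C$ has no parent in $D$, then*
$$T(D,C)\le T(D-p,C)+T(D-p,C\cap\mathrm{Ch}(p)).$$

*Proof.* (a) The scores $Q(\pi[y,b])$ do not depend on the table being updated, so they never change.

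(b) The agents of $C'$ are forced in every evaluation made by $C''$. The tables of $C''$ therefore evolve as if those of $C'$ were fixed. Once they stop changing, what remains is a run on $(D,C')$.

(c) Let $a_p$ be the constant action of $p$. The other agents' entries that agree with $a_p$ evolve as a run on $(D-p,C)$ with payoff $Q(a_p,\cdot)$. They include all entries of agents that do not observe $p$. Once they stop changing, the entries that agree with any other action $b$ of $p$ evolve as a run on $(D-p,C\cap\mathrm{Ch}(p))$ with payoff $Q(b,\cdot)$. ∎

**Proof of Theorem 4.1**

Call a sweep *moving* if the on-path action of some state changes during it. Suppose a sweep takes $\pi$ to $\pi'$. Lemma B.1 and the policy improvement theorem give
$$V^{\pi'}(s)\ge Q^\pi(s,\pi'[s])\ge V^\pi(s)\qquad\text{for all }s.$$
In a moving sweep, the second inequality has a gap greater than $\eta$ at some state.

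For $\eta>0$, all values lie in $[0,1/(1-\gamma)]$. There are thus at most $|\mathcal S|W$ moving sweeps, and each $Q^\pi(s,\cdot)$ is $W$-bounded. For $\eta=0$, there are finitely many moving sweeps because there are finitely many policies, and we take $W=|\mathcal A|$.

During consecutive non-moving sweeps, $Q^\pi$ is constant, so each state undergoes a run on $(G_d,\mathcal N)$. By Lemma B.2, the algorithm stops within $U(G_d,\mathcal N)$ such sweeps. It therefore always terminates, and for $\eta>0$ it takes at most
$$(|\mathcal S|W+1)\,U(G_d,\mathcal N) \tag{2}$$
sweeps.

Let $Z(D,C)$ be the sum of $(W+1)^{|K|}$ over all $K\subseteq D$ contained in the parent set of some member of $C$. Then $Z(D,\emptyset)=0$. For $C\neq\emptyset$, grouping the nonempty sets $K$ by their first element gives
$$Z(D,C)=1+(W+1)\sum_{p\in D}Z(D_{>p},C\cap\mathrm{Ch}(p)).$$
Induction with (1) yields $U(D,C)\le Z(D,C)$ for $C\ne\emptyset$. Finally, $Z(G_d,\mathcal N)\le\sum_i(W+2)^{|N_d(i)|}$ by the binomial theorem. ∎

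**Proof of Theorem 5.3(i) and (iii)**

Let $\kappa(D,C)$ be the largest depth of a nest in $D$ with $C_1\subseteq C$, or $0$ if there is none. It cannot increase when $D$ or $C$ shrinks. We show by induction on $|D|+|C|$ that
$$T(D,C)=O\big((W+1)^{\kappa(D,C)}\big),$$
with a constant depending only on $D$ and $C$.

**Base case:** If $|C|\le1$, then $T(D,C)\le1$.

**Induction step:** If $C$ is not a knot, apply Lemma B.3(b). If some agent outside $C$ has no parent in $D$, apply Lemma B.3(c).

Otherwise $C$ is a knot, and every $p\in D$ is reachable from it. Any nest of $D_{>p}$ inside $C\cap\mathrm{Ch}(p)$ can be preceded by $C$, with pivot $p$. Hence
$$\kappa(D_{>p},C\cap\mathrm{Ch}(p))\le\kappa(D,C)-1, \tag{3}$$
and (1) completes the induction.

Part (i) follows with $W=\lfloor1/\eta\rfloor$. The bound also gives $U(G_d,\mathcal N)=O((W+1)^\kappa)$. If $\mathcal N$ is a knot, (3) improves this to $O((W+1)^{\kappa-1})$. Substituting into (2) proves (iii). ∎

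## C Proof of Tightness for Every ADG

Fix a nest of depth $m=\kappa\ge1$ and an integer $h\ge1$. We introduce variables with values in $\{0,\dots,h\}$, each owned by an agent. An agent's action is the tuple of its variables. An agent that owns none has a single action.

**Counters.** Level $\ell$ has counters $x_0^\ell,x_1^\ell,\dots,x_{\rm end}^\ell$, at least two in number, owned by members of $C_\ell$. We choose them from level $m$ downward.

The knot $C_m$ contains two non-adjacent agents, since otherwise its last member would be blind to none of the others. These two agents own $x_0^m$ and $x_1^m=x^m_{\rm end}$.

For $\ell<m$, choose $u_\ell\in C_\ell$ from which $p_\ell$ is reachable. Choose $v_\ell\in C_{\ell+1}$ to which the owner of $x_1^{\ell+1}$ is blind. Then $u_\ell\le p_\ell<v_\ell$. Since $C_\ell$ is a knot, it contains a sequence from $u_\ell$ to $v_\ell$ in which each agent is blind to its predecessor. These agents own $x_0^\ell,\dots,x^\ell_{\rm end}$, in order.

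**Relays.** For $\ell<m$, take a directed path in $G_d$ from $u_\ell$ to $p_\ell$, and extend it by the edge to the owner of $x_1^{\ell+1}$. The first variable on this path is $x_0^\ell$, and each subsequent agent owns a new *relay* variable. Let $\sigma_\ell$ be the path's variable at $p_\ell$, so that $\sigma_\ell$ is $x_0^\ell$ itself if $u_\ell=p_\ell$. Let $\hat\sigma_\ell$ be the last relay.

**Rules.** Each of the following rules belongs to the variable written first, and to that variable's owner.

- (R0) Each relay equals the preceding variable on its path.
- (R1) $x_1^\ell\le x_0^\ell+1$; and, as separate rules, $x_j^\ell\le x_{j-1}^\ell$ for $j\ge2$.
- (R2) For $\ell>1$: $x_1^\ell=0$ or $1\le\hat\sigma_{\ell-1}\le x_{\rm end}^{\ell-1}$.
- (R3) For $\ell<m$: $x_0^\ell=0$ or $x_0^{\ell+1}=h$.
- (R4) $x_0^m\le x_1^m$.

A rule of a level-$\ell$ counter contains exactly one variable of another agent, called its *input*. The input is a counter owned by a member of $C_\ell$, and the rule's owner is blind to that member. Raising the input never breaks the rule.

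**Payoff.** Let $N$ be the total number of counters and rules, and let $L_u=h(N+1)^u$. Define
$$Q(a)=(\text{sum of all counters})-\sum_{u=1}^n L_u\cdot(\text{number of violated rules of }u).$$
This payoff is polymatrix and integer-valued. Its range is at most $Bh$, where $B=(N+1)^{n+1}$ does not depend on $h$. The penalty $L_u$ exceeds the largest counter sum plus all penalties of the agents before $u$. Until we rescale $Q$, the tolerance is any number in $[0,1)$.

**Regular policies.** A *cell* of level $\ell$ is a value $\alpha$ of $(\sigma_1,\dots,\sigma_{\ell-1})$. Every member of $C_\ell$ observes it. Consider policies in which relays copy their predecessors and each $x_j^\ell$ is a function $X_j(\alpha)$ of the level-$\ell$ cell alone.

The empty cell is *open*, and a cell $(\alpha,d)$ is open if $1\le d\le X_{\rm end}(\alpha)$. A cell $\alpha$ is *finished* if $X_0(\alpha)=h$. The policy is *regular* if every cell $\alpha$, of level $\ell$, satisfies:

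- (I1) $X_1(\alpha)\le X_0(\alpha)+1$, and $X_j(\alpha)\le X_{j-1}(\alpha)$ for $j\ge2$.
- (I2) $X_1(\alpha)=0$ or $\alpha$ is open.
- (I3) If $\ell<m$, then $X_0(\alpha)=0$ or $(\alpha,X_0(\alpha))$ is finished.
- (I4) If $\ell=m$, then $X_0(\alpha)\le X_1(\alpha)$.

Each condition restricts the value written first in terms of another agent's table. Call a value *allowed* if it meets its restrictions. Allowed values remain allowed when other table values rise.

We start from the regular policy in which all counters are zero.

**Lemma C.1.** *In a regular policy, a finished cell $\alpha$ is open and has $X_j(\alpha)=h$ for all $j$. If its level is less than $m$, then $(\alpha,h)$ is finished.*

*Proof.* Use downward induction on the level. At level $m$, (I4) gives $X_1(\alpha)=h$. At an earlier level, $(\alpha,h)$ is finished by (I3), hence open by induction. So $X_{\rm end}(\alpha)=h$, and (I1) gives the remaining equalities. In both cases $\alpha$ is open by (I2). ∎

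**Lemma C.2.** *Update an agent $u$ in a regular policy. In every context, its unique maximizer copies its relays and gives each of its counters the largest allowed value. Hence regularity is preserved, and no counter value in a table decreases.*

*Proof.* Fix a context $y$, which determines the cells of all counters of $u$. Let $b^*$ be the stated action and let $b\ne b^*$. Put $a^*=\pi[y,b^*]$ and $a=\pi[y,b]$. The agents before $u$ act identically in these two joint actions, and the agents after $u$ follow their tables.

*Step 1: rules of $u$.* Their inputs are unforced, since $u$ is blind to their owners. If $u=u_\ell$, the later relays ensure that $\sigma_\ell=x_0^\ell$. Thus an action of $u$ satisfies all its rules exactly when its relays copy and its counters are allowed. In particular $b^*$ satisfies them. Its counters are at least their current table values, because those values are allowed.

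*Step 2: a rule of a later agent that fails in $a^*$ also fails in $a$.* Later relay rules always hold. Consider a rule of a level-$\ell$ counter owned by $v>u$.

Suppose the owner of its input is outside $N_d(u)$. In $a^*$, the counter has its table value and the input has at least its table value. For (R2), agent $v$ copies $\sigma_{\ell-1}$ to $\hat\sigma_{\ell-1}$. For (R3), the relays after $v$ copy $x_0^\ell$ to $\sigma_\ell$. The rule therefore holds by regularity.

Suppose instead that the input is owned by some $w\in N_d(u)$. The input is then fixed by $y$. Since $w\in C_\ell$, all of $p_1,\dots,p_{\ell-1}$ precede $w$, and hence precede $u$. So the level-$\ell$ cell is the same in $a$ and $a^*$, and so is every variable in the rule.

*Step 3: $b$ violates a rule of $u$.* Then $a$ incurs a penalty $L_u$ that $a^*$ avoids. It saves nothing on later rules, by Step 2. Its gain from counters and earlier rules is less than $L_u$. Hence $Q(a)<Q(a^*)$.

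*Step 4: $b$ satisfies the rules of $u$.* Then $b$ and $b^*$ have the same relays. Each counter in $b^*$ is at least its value in $b$, and one is strictly larger. We claim that every other counter is also at least as large in $a^*$ as in $a$.

This is clear if all $\sigma_\ell$ agree. Otherwise let $\ell$ be the first index at which they differ. Other agents' counters of levels at most $\ell$ agree, since their cells agree. Trace the difference in $\sigma_\ell$ back along its path. Forced relays and the relays of $u$ agree, so the difference must originate at $x_0^\ell$. Therefore $u=u_\ell$.

The value $d$ of $x_0^\ell$ in $b^*$ is then positive and allowed. So $(\alpha,d)$ is finished, where $\alpha$ is the current level-$\ell$ cell. All counters and relays of levels greater than $\ell$ belong to agents after $u$. By repeated use of Lemma C.1, all those counters equal $h$ in $a^*$. This proves the claim.

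Passing from $a$ to $a^*$ thus strictly increases the counter sum. It breaks no earlier rule, because earlier agents' variables are unchanged and inputs only rise. It breaks no other rule, by Steps 1 and 2. Hence $Q(a)<Q(a^*)$.

Since $Q$ is integer-valued, the gap exceeds the tolerance, and the update selects $b^*$. ∎

**Lemma C.3.** *When the algorithm stops, every open cell is finished.*

*Proof.* By Lemma C.2, all table values are then the largest allowed. Use downward induction on the level. Suppose $\alpha$ is open and $X_0(\alpha)=d<h$. Then $X_j(\alpha)=d+1$ for all $j\ge1$. At level $m$, this allows $X_0(\alpha)=d+1$. At an earlier level, $(\alpha,d+1)$ is open, hence finished by induction, which again allows $d+1$. Both cases contradict maximality. ∎

**Lemma C.4.** *After $t$ sweeps, the empty cell has $X_0\le t/h^{m-1}$.*

*Proof.* Count time in updates of the owner of $x_1^m$, of which there is one per sweep. Consider a cell $\alpha$ of level $\ell$ and a moment at which $X_1(\alpha)=0$. We show that reaching $X_0(\alpha)\ge d$ takes at least $d\,h^{m-\ell}$ further time units.

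**Base case:** At level $m$, (I1) and (I4) let $X_1(\alpha)$ rise by at most one per time unit, and $X_0(\alpha)\le X_1(\alpha)$.

**Induction step:** At the starting moment no cell $(\alpha,d)$ is open. Lemma C.1 and (I3) give $X_0(\alpha)=0$, and (I2) gives $X_1(\alpha,1)=0$.

At any time, (I1) shows that $(\alpha,d)$ can be open only if $d\le X_0(\alpha)+1$. Finished cells are open, so $X_0(\alpha)$ rises in steps of one. Just before it reaches $d$, where $1\le d<h$, the cell $(\alpha,d+1)$ is not open. Hence $X_1(\alpha,d+1)=0$ at that moment.

The step from $d$ to $d+1$ requires $(\alpha,d+1)$ to be finished. By induction, each step therefore takes at least $h\cdot h^{m-\ell-1}$ time units.

Applying the claim to the empty cell at the start proves the lemma. ∎

**Proof of Theorem 5.3(ii)**

Set $h=\lfloor1/(2B\eta)\rfloor$ and $r=(Q-\min Q)/(Bh)$. Rewards lie in $[0,1]$, and distinct rewards differ by more than $\eta$. The lemmas above therefore apply.

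The algorithm stops by Theorem 4.1. By Lemmas C.3 and C.1, all on-path counters then equal $h$. All rules hold by regularity, so this joint action is globally optimal.

During the first $h^m/2$ sweeps, Lemma C.4 gives $x_0^1\le h/2$ on path. The return is then at least $1/(2B)$ below the optimum. Since $h=\Theta(1/\eta)$ and $m=\kappa$, the claim follows. ∎

## D Proof of the Round Lower Bound

Let $c=\lambda+2$. For an integer $h\ge1$, put
$$J=h^{k+1},\qquad M_\ell=(k+1-\ell)\big((c+2)h+1\big)\quad(0\le\ell\le k+1).$$
Choose the largest $h$ with $M_0\eta<1$. Then $J=\Theta(\eta^{-(k+1)})$ and $J<q$.

Fix a public label $z_0\in\{1,\dots,q\}^c$. Draw hidden labels $z_1,\dots,z_J$ independently and uniformly from the same set.

**Agents.** Each level $\ell=0,\dots,k$ has:

- a *clock* agent with action $d_\ell\in\{0,\dots,h\}$;
- two *registers* $y_\ell^0,y_\ell^1\in\{1,\dots,q\}^c$, with one agent per coordinate;
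- if $\ell<k$, a *switch* agent with action $t_\ell\in\{0,1\}$.

Every agent of level $\ell$ observes exactly $t_0,\dots,t_{\ell-1}$. This ADG has in-degree $k$ and depends only on $k$ and $\lambda$. Register superscripts and the congruences below are taken modulo $2$.

**Payoff.** Given a joint action, set $\tau_{-1}=0$, $v_{-1}=z_0$, and
$$\tau_\ell=\tau_{\ell-1}+d_\ell h^{k-\ell},\qquad v_\ell=\begin{cases}v_{\ell-1},&d_\ell=0,\\ y_\ell^{d_\ell},&d_\ell>0.\end{cases}$$

Level $\ell$ is *valid* if $\tau_\ell\le J$ and $v_\ell=z_{\tau_\ell}$. It is *done* if it is valid and $d_\ell=h$. It is *reached* if every level $j<\ell$ is valid, is not done, and has $t_j\not\equiv d_j$. At a reached level with $d_\ell<h$, we have $\tau_\ell+h^{k-\ell}\le J$.

Suppose level $\ell$ is reached and not done. Put $F_\ell=1+M_{\ell+1}+(c+2)d_\ell$, and define $g_\ell$ by the first case that applies:

1. If the level is invalid, $g_\ell=0$.
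2. If $\ell<k$ and $t_\ell\equiv d_\ell$, then $g_\ell=F_\ell$.
3. If $\ell<k$ and level $\ell+1$ is not done, $g_\ell=1+g_{\ell+1}$.
4. Otherwise, $g_\ell$ is $F_\ell+1$ plus the number of coordinates in which $y_\ell^{d_\ell+1}$ agrees with $z_{\tau_\ell+h^{k-\ell}}$.

Downward induction gives $0\le g_\ell<M_\ell$. Let $Q=M_0$ if level $0$ is done, and $Q=g_0$ otherwise. The reward is $Q/M_0$. Distinct rewards differ by more than $\eta$, so an $\eta$-locally optimal policy admits no strict improvement in any context.

Fix the actions of the levels before $\ell$ so that $\ell$ is reached. The definition gives
$$Q=\ell+g_\ell<\ell+M_\ell\ \text{ if level $\ell$ is not done},\qquad Q\ge\ell+M_\ell\ \text{ if it is done}. \tag{4}$$

**Lemma D.1.** *In the on-path action of every $\eta$-locally optimal policy, level $0$ is done. In particular, $y_0^h=z_J$.*

*Proof.* Let $a^{(0)}$ be the on-path action. Recursively, let $\theta_\ell$ be the bit opposite to the parity of $d_\ell$ in $a^{(\ell)}$. Let $a^{(\ell+1)}$ be the outcome when the switches $t_0,\dots,t_\ell$ are forced to $\theta_0,\dots,\theta_\ell$.

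The clocks and registers of levels at most $\ell$ agree in $a^{(\ell)}$ and $a^{(\ell+1)}$. Nobody observes a clock or a register. Hence no clock or register agent of level $\ell$ can improve $a^{(\ell)}$ by changing its own action alone.

Suppose the lemma fails. Take the largest $\ell$ that is reached and not done in $a^{(\ell)}$. This level is valid, since otherwise resetting its clock to $0$ would raise $g_\ell$ from $0$ to a positive value.

If $\ell<k$, then level $\ell+1$ is reached in $a^{(\ell+1)}$, so it is done there by maximality. The switch obtains $g_\ell\ge F_\ell+1$ from $\theta_\ell$ and $g_\ell=F_\ell$ from the other bit. It must choose $\theta_\ell$, so $a^{(\ell)}=a^{(\ell+1)}$. Thus case 4 applies in $a^{(\ell)}$, as it also does when $\ell=k$.

Changing the register $y_\ell^{d_\ell+1}$ affects no $v_j$ or $\tau_j$. Local optimality therefore forces each of its coordinates to agree with $z_{\tau_\ell+h^{k-\ell}}$.

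Now raise $d_\ell$ by one. The level remains valid. If it becomes done, $Q$ increases by (4). Otherwise case 2 applies when $\ell<k$, and case 4 applies when $\ell=k$. In terms of the old $F_\ell$, the value $g_\ell$ rises from $F_\ell+c+1$ to at least $F_\ell+c+2$. Either way, local optimality is contradicted. ∎

**Lemma D.2.** *An algorithm with at most $J-1$ rounds, each of at most $q^\lambda$ queries, outputs $z_J$ with probability at most $(k+1)/q$.*

*Proof.* A *test* $(j,v)$ reports whether $v=z_j$. If so, and if $j<J$, it also reveals $z_{j+1}$. A reward query can be answered from the at most $k+1$ tests $(\tau_\ell,v_\ell)$ with $\tau_\ell\le J$. Indeed, the label needed in case 4 is $v_{\ell+1}$ when $\ell<k$, and is revealed by the last test when $\ell=k$. These tests depend only on the queried action, so they can be made in the same round.

Fix the algorithm's random choices. Consider a modified oracle that, in round $\rho$, answers "no" to every test with $j\ge\rho$. Under this oracle, the tests of round $\rho$ depend only on $z_0,\dots,z_{\rho-1}$. Each is therefore answered incorrectly with probability at most $q^{-c}$. The final output is independent of $z_J$.

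The true and modified executions coincide unless some answer is incorrect. The success probability is thus at most
$$\big((k+1)(J-1)q^\lambda+1\big)q^{-c}\le(k+1)/q. \qquad ∎$$

**Proof of Theorem 6.1**

For small $\eta$ we have $q>2(k+1)$. By Lemma D.1, any $\eta$-locally optimal policy reveals $z_J$. By Lemma D.2, finding one with probability at least $1/2$ needs at least $J=\Omega(\eta^{-(k+1)})$ rounds. This proves (i).

Each agent has at most $2^k$ contexts and $q$ actions. Its update therefore takes one round of at most $2^kq\le q^\lambda$ queries. The number of agents depends only on $k$ and $\lambda$, so Theorem 4.1 gives (ii). ∎
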